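# Team Learning of Indexed Families via Cartesian Products

Claude

*Autonomous unpublished manuscript*

**Abstract**

An $m$-out-of-$n$ team consists of $n$ learning machines, and it learns a language when at least $m$ of them do. Jain and Sharma established two facts about teams that learn indexed families of computable languages from positive data, with arbitrary grammars as hypotheses:

(a) Redundancy: 2-out-of-4 teams are stronger than 1-out-of-2 teams.

(b) Aggregation: a team with success ratio above $\frac23$ can be replaced by one machine, and this fails at $\frac23$.

We give a short, self-contained proof of both. It uses one family, whose definition does not mention learning machines. This family witnesses the separation in (b), and its Cartesian square witnesses (a). The same argument shows that its $d$-th power is learnable by a 2-out-of-$(d+2)$ team but by no 1-out-of-$d$ team.

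## 1 Introduction

The strength of a team of language learners is not determined by the fraction of members required to succeed. The main results of Jain and Sharma [10, Theorems 14 and 15] show that this is so even for indexed families, and locate the ratio above which a team is no better than a single machine. Their two separations come from two diagonalizations, the second considerably more involved than the first.

Here is an informal account of a shorter route. Suppose $\mathcal L$ is an indexed family that no machine learns, although one can always narrow the choice down to two grammars, at least one of them correct. Consider products of $d$ languages from $\mathcal L$.

(1) *Each factor costs one machine.* From a team that learns products $X\times Y$ with $X\in\mathcal L$, we obtain a team with one member fewer that learns $Y$. Given $Y$, we look for an $X$ such that some member settles on a wrong grammar for $X\times Y$, and we dismiss that member. If for some $Y$ there were no such $X$, a single machine could learn $\mathcal L$.

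(2) *Each factor needs at most one correction.* Write the candidate grammars for the $d$ factors in two rows. At most $d$ entries are wrong. Correct them one at a time, and assign every version of each row to a machine of its own. This takes at most $d+2$ machines, and the two holding the final versions succeed.

The cases $d=1$ and $d=2$ give the two separations.

Sections 2 and 3 contain the definitions and a discussion of related work. Section 4 describes the earlier proofs, and Section 5 states the results. All proofs are in the Appendix.

## 2 Language learning by a single machine

Let $N=\{0,1,2,\ldots\}$, and let $W_0,W_1,\ldots$ be an acceptable numbering of the recursively enumerable (r.e.) subsets of $N$. A *language* is a nonempty r.e. set, and $p$ is a *grammar* for $W_p$. A *text* for $L$ is an infinite sequence $T$ with range $L$. Its first $t$ terms form the sequence $T[t]$. For finite sequences $\sigma$ and $\tau$, we write $\mathrm{content}(\sigma)$ for the range of $\sigma$ and $\sigma\diamond\tau$ for the concatenation. A *learning machine* is a total computable map from finite sequences to $N$.

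**Definition 1** [8] A machine $\mathbf M$ *identifies* $L$ if, for every text $T$ for $L$, the values $\mathbf M(T[t])$ converge to a grammar for $L$. A class belongs to $\mathbf{TxtEx}$ if one machine identifies all of its members.

**Definition 2** [2] An *indexed family* is a class of languages that can be listed as $X_0,X_1,\ldots$ so that the relation $x\in X_k$ is decidable. The collection of these classes is $\mathbf{INDEX}$.

Machines may conjecture arbitrary grammars, even when the class to be learned is an indexed family.

## 3 Learning by a team and related work

**Definition 3** [12, 17] Let $0<m\le n$. A class belongs to $\mathbf{Team}^m_n\mathbf{TxtEx}$ if there is a list of $n$ machines, possibly with repetitions, such that each language in the class is identified by at least $m$ entries of the list.

Ambainis [1] surveys team learning and its connection with probabilistic learning. Kinber, Smith, Velauthapillai, and Wiehagen [11] study learners and teams that work on several functions at once. Charikar, Pabbaraju, and Tewari [6] characterize the neighboring notion of identification by a list of guesses.

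Several ideas below are borrowed. Lemma 1 is the locking sequence argument of Blum and Blum [5], and Lemma 2 is a form of Shoenfield's limit lemma [16]. The case distinction behind Item (1) is modeled on the proof of Beigel's nonspeedup theorem for bounded queries [3, 4]. An indexed family that is unlearnable purely for reasons of computability goes back to Angluin [2]. Using two languages that coincide exactly when $W_e=N$ is also an old device in learning theory (cf. [13]).

## 4 Previous Results: Redundancy and aggregation

For classes of r.e. languages, the cutoff $\frac23$ and the separation of 2-out-of-4 from 1-out-of-2 teams appear in [9]; see also Pitt [14]. The majority vote that we use above $\frac23$ is the known argument, included to make the proof complete.

The closest work is [10], which proves the results for indexed families. For the separation at $\frac23$, it builds a family from infinite columns, their initial segments, and marked initial segments, guided by a stabilization test for each machine. We keep these three shapes but replace the test by the enumeration of $W_e$. For $d=1$, our team is essentially the three-machine team of [10].

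The main simplification concerns redundancy. There, [10] diagonalizes afresh against pairs of machines. It uses six kinds of languages, three stabilization predicates, three five-parameter families defined by cases, and Fulk's normal form for learners [7]. Items (1) and (2) replace that whole construction and the case analysis of its four learners.

## 5 Results: Indexed families of computable languages

The first two statements are Theorems 14 and 15 of [10]. The symbol $\subset$ denotes proper inclusion.

**Theorem 1** $(\mathbf{Team}^1_2\mathbf{TxtEx}\cap\mathbf{INDEX})\subset(\mathbf{Team}^2_4\mathbf{TxtEx}\cap\mathbf{INDEX})$.

**Theorem 2**

*(a) If $0<m\le n$ and $\frac mn>\frac23$, then* $(\mathbf{Team}^m_n\mathbf{TxtEx}\cap\mathbf{INDEX})=(\mathbf{TxtEx}\cap\mathbf{INDEX})$.

*(b)* $(\mathbf{TxtEx}\cap\mathbf{INDEX})\subset(\mathbf{Team}^2_3\mathbf{TxtEx}\cap\mathbf{INDEX})$.

The inclusions in Theorems 1 and 2(b) hold because machines can be duplicated. They are proper by the cases $d=2$ and $d=1$, respectively, of the next theorem.

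**Theorem 3** *For every $d\ge1$, some indexed family belongs to $\mathbf{Team}^2_{d+2}\mathbf{TxtEx}$ but not to $\mathbf{Team}^1_d\mathbf{TxtEx}$.*

The size $d+2$ cannot be lowered, since deleting a member of a 2-out-of-$(d+1)$ team leaves a 1-out-of-$d$ team.

## Appendix

We first record two standard tools, and then prove Theorems 2(a) and 3. Apart from routine manipulation of indices, we use one fact without proof: the set $\{e\mid W_e=N\}$ is $\Pi_2$-complete, and hence is not decidable with an oracle for the halting problem [15].

### Notation

Let $W_{e,s}$ be the finite part of $W_e$ enumerated within $s$ steps. We identify $N\times N$ with $N$ through a computable bijection $\langle\cdot,\cdot\rangle$. A Cartesian product of languages is then a language. Since languages are nonempty, the factors of a product are its projections. Grammars for products and projections can be computed from grammars for the given sets. For classes, put
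$$\mathcal A\times\mathcal B=\{X\times Y\mid X\in\mathcal A,\ Y\in\mathcal B\},\qquad \mathcal A^1=\mathcal A,\qquad \mathcal A^{d+1}=\mathcal A\times\mathcal A^d.$$

An *error* of a grammar $p$ on $L$ is a number that lies in exactly one of $W_p$ and $L$. Following Fulk [7], we say that $\sigma$ *stabilizes* $\mathbf M$ on $L$ if $\mathrm{content}(\sigma)\subseteq L$ and $\mathbf M(\sigma\diamond\tau)=\mathbf M(\sigma)$ whenever $\mathrm{content}(\tau)\subseteq L$.

**Lemma 1** *If $\mathbf M$ identifies $L$, then some $\sigma$ stabilizes $\mathbf M$ on $L$, and $\mathbf M(\sigma)$ is a grammar for $L$ for every such $\sigma$.*

PROOF. If there were no such $\sigma$, we could alternately append the next term of a fixed text for $L$ and a finite sequence from $L$ that changes the conjecture. This would produce a text for $L$ on which $\mathbf M$ diverges. For the second assertion, extend $\sigma$ to a text for $L$. On this text $\mathbf M$ converges to $\mathbf M(\sigma)$. □

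We describe learners as algorithms that ask questions. A *question* about $L$ is given by an index for an r.e. collection of finite sets, and asks whether some set in the collection is a subset of $L$. A *procedure* is an algorithm that may ask questions about an unknown language $L$ and receives the correct answers.

**Lemma 2** *For every procedure there is a machine that identifies each language $L$ on which the procedure halts with a grammar for $L$.*

PROOF. On input $T[t]$, simulate $t$ steps of the procedure. Answer a question affirmatively if and only if a subset of $\mathrm{content}(T[t])$ appears within $t$ steps of enumerating its collection. Output the result of the simulation, or $0$ if there is none.

If $T$ is a text for $L$, each fixed question is answered correctly for all large $t$. A halting run asks finitely many questions, so the simulation reproduces that run for all large $t$. □

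Let $Z$ be one of the following: $L$, a projection of $L$, $W_p$, $L\times W_p$, or $W_p\times L$. Write $Z(D)$ for the set obtained by putting $D$ in place of $L$. A finite set $F$ is contained in $Z$ exactly when $F\subseteq Z(D)$ for some finite $D\subseteq L$, and the relation $F\subseteq Z(D)$ is r.e. So questions about $Z$ translate effectively into questions about $L$. In particular, a procedure can decide

- whether $x\in Z$, and hence whether $x$ is an error of a given grammar on $Z$;
- whether $Z$ is contained in a given decidable set;
- whether $\sigma$ stabilizes $\mathbf M$ on $Z$.

For the last test, it checks that $\mathrm{content}(\sigma)\subseteq Z$ and asks whether some $\tau$ with content in $Z$ has $\mathbf M(\sigma\diamond\tau)\ne\mathbf M(\sigma)$.

To *search* means to test candidates in a fixed effective order and take the first that passes. A search runs forever if none passes.

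### Proof of Theorem 2(a)

A single machine is simulated by $n$ copies of itself. Conversely, let $\mathbf M_1,\ldots,\mathbf M_n$ be a team, and let $L$ be identified by at least $m$ of its members. Our procedure searches for an $m$-element set $S\subseteq\{1,\ldots,n\}$ and sequences $\sigma_i$, $i\in S$, such that $\sigma_i$ stabilizes $\mathbf M_i$ on $L$. It outputs a grammar for
$$\{x\mid x\in W_{\mathbf M_i(\sigma_i)}\text{ for more than } m/2 \text{ indices } i\in S\}.$$

The search succeeds by Lemma 1. At most $n-m<m/2$ members fail to identify $L$. By Lemma 1 again, more than half of the $m$ grammars $\mathbf M_i(\sigma_i)$ are grammars for $L$. The displayed set is therefore $L$, and Lemma 2 supplies the required machine. ∎

### Proof of Theorem 3

For $e,s\in N$, put
$$
\begin{aligned}
A_e&=\{\langle e,x\rangle\mid x\in N\},\\
B_e&=\{\langle e,x\rangle\mid (\forall y<x)[y\in W_e]\}.
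\end{aligned}
$$
Define $B_{e,s}$ like $B_e$, with $W_{e,s}$ in place of $W_e$. The finite sets $B_{e,s}$ contain $\langle e,0\rangle$, are nondecreasing in $s$, and have union $B_e$. Add a marker to each approximation that is not final:
$$C_{e,s}=B_{e,s}\cup\{\langle e+1,t\rangle\mid B_{e,s}=B_{e,t}\ne B_{e,t+1}\}.$$
Let $\mathcal L$ consist of all the sets $A_e$ and $C_{e,s}$. We show that $\mathcal L^d$ witnesses the theorem.

**Claim 1** *Every $\mathcal L^d$ is an indexed family. The class $\mathcal L$ contains all $A_e$ and $B_e$, and each of its other members is a finite set contained in no $A_e$.*

PROOF. The sets $A_e$ and $C_{e,s}$ are nonempty and uniformly decidable, and so are their $d$-fold products.

If $B_{e,s}=B_e$, no marker is added, and $C_{e,s}=B_e$. Otherwise exactly one marker is added, so $C_{e,s}$ is finite and meets both $A_e$ and $A_{e+1}$. Finally, $B_e\in\mathcal L$: if $W_e=N$ then $B_e=A_e$, and otherwise $B_e$ is finite and equals $B_{e,s}=C_{e,s}$ for large $s$. □

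**Claim 2** $\mathcal L\notin\mathbf{TxtEx}$.

PROOF. Suppose $\mathbf M$ identifies every member of $\mathcal L$. Given $e$, we can use an oracle for the halting problem to search for a $\sigma$ that stabilizes $\mathbf M$ on $A_e$. One exists by Lemma 1. Then
$$W_e=N\iff\mathrm{content}(\sigma)\subseteq B_e.$$
Indeed, if $W_e=N$, then $B_e=A_e\supseteq\mathrm{content}(\sigma)$. Conversely, if $\mathrm{content}(\sigma)\subseteq B_e$, then $\sigma$ also stabilizes $\mathbf M$ on $B_e$, because $B_e\subseteq A_e$. By Lemma 1, $\mathbf M(\sigma)$ is a grammar for both $A_e$ and $B_e$, so $W_e=N$.

The oracle decides the right-hand side. Hence it decides whether $W_e=N$, a contradiction. □

**Claim 3** *Let $\mathcal A$ be an indexed family outside $\mathbf{TxtEx}$, let $\mathcal B$ be any class of languages, and let $n\ge1$. If $\mathcal A\times\mathcal B\in\mathbf{Team}^1_{n+1}\mathbf{TxtEx}$, then $\mathcal B\in\mathbf{Team}^1_n\mathbf{TxtEx}$.*

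PROOF. Let $X_0,X_1,\ldots$ be an indexing of $\mathcal A$, and let $\mathbf M_0,\ldots,\mathbf M_n$ be a team for $\mathcal A\times\mathcal B$. Call $\mathbf M_i$ *refuted* on $Z$ if there are $\sigma$ and $x$ such that $\sigma$ stabilizes $\mathbf M_i$ on $Z$ and $x$ is an error of $\mathbf M_i(\sigma)$ on $Z$. By Lemma 1, a machine refuted on $Z$ does not identify $Z$.

Suppose there is a $Y\in\mathcal B$ such that no member is refuted on any $X_k\times Y$. Fix a grammar for $Y$. On an unknown $X\in\mathcal A$, search for $i$ and $\sigma$ such that $\sigma$ stabilizes $\mathbf M_i$ on $X\times Y$. The search succeeds, because some member identifies $X\times Y$. Since $\mathbf M_i$ is not refuted, $\mathbf M_i(\sigma)$ is a grammar for $X\times Y$. Output a grammar for its first projection, which is $X$. Lemma 2 now gives $\mathcal A\in\mathbf{TxtEx}$, contrary to hypothesis.

So for every $Y\in\mathcal B$, some member is refuted on some $X_k\times Y$. We define $n$ procedures. On an unknown $Y\in\mathcal B$, they all make the same search for a quadruple $(k,i,\sigma,x)$ showing that $\mathbf M_i$ is refuted on $X_k\times Y$. The $j$-th procedure then takes the $j$-th of the $n$ members other than $\mathbf M_i$, say $\mathbf M$. It searches for a $\tau$ that stabilizes $\mathbf M$ on $X_k\times Y$, and outputs a grammar for the second projection of $W_{\mathbf M(\tau)}$.

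One of these $n$ members identifies $X_k\times Y$. By Lemma 1, the corresponding procedure halts with a grammar for $Y$. Lemma 2 turns the procedures into the required team. □

Since $\mathbf{TxtEx}=\mathbf{Team}^1_1\mathbf{TxtEx}$, Claims 2 and 3 give $\mathcal L^d\notin\mathbf{Team}^1_d\mathbf{TxtEx}$ by induction on $d$.

**Claim 4** $\mathcal L^d\in\mathbf{Team}^2_{d+2}\mathbf{TxtEx}$.

PROOF. Let the unknown language be $L=L_1\times\cdots\times L_d$, with each $L_i\in\mathcal L$. A procedure first fills in a table of grammars with two rows and $d$ columns. For column $i$, it finds an element $\langle e,x\rangle$ of $L_i$ and tests whether $L_i\subseteq A_e$.

- If so, $L_i$ is $A_e$ or $B_e$ by Claim 1. It enters a grammar for each of these two sets.
- If not, $L_i$ is finite by Claim 1. It searches for the finite set equal to $L_i$ and enters a grammar for that set twice.

Thus at least one entry in column $i$ is a grammar for $L_i$.

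To *print* a row $(p_1,\ldots,p_d)$ is to append a grammar for $W_{p_1}\times\cdots\times W_{p_d}$ to a list. The procedure prints both rows, and then repeats the following step:

> Search for a column $i$, an entry $p$ in that column, and an error of $p$ on $L_i$. Overwrite $p$ with the other entry of the column, and print the altered row.

Each step replaces a wrong entry by a correct one, and the search succeeds as long as a wrong entry remains. After at most $d$ steps, therefore, the whole table is correct and nothing more is printed. The list has at most $d+2$ positions. The last printing of the first row and the last printing of the second row occupy two different positions, and both are grammars for $L$.

For $1\le j\le d+2$, let the $j$-th procedure run this process and halt with the $j$-th grammar printed, if there is one. At least two of these procedures halt with a grammar for $L$. Lemma 2 turns them into the required team. □

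This proves Theorem 3, and with it Theorems 1 and 2(b). ∎

## References

[1] A. Ambainis. Probabilistic inductive inference: a survey. *Theoretical Computer Science*, 264:155–167, 2001. arXiv:cs/9902026.

[2] D. Angluin. Inductive inference of formal languages from positive data. *Information and Control*, 45:117–135, 1980.

[3] R. Beigel. *Query-Limited Reducibilities*. PhD thesis, Stanford University, 1987.

[4] R. Beigel, W. Gasarch, J. Gill, and J. Owings. Terse, superterse, and verbose sets. *Information and Computation*, 103:68–85, 1993.

[5] L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.

[6] M. Charikar, C. Pabbaraju, and A. Tewari. A characterization of list language identification in the limit. arXiv:2511.04103, 2025.

[7] M. Fulk. Prudence and other conditions on formal language learning. *Information and Computation*, 85:1–11, 1990.

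[8] E. M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

[9] S. Jain and A. Sharma. Computational limits on team identification of languages. *Information and Computation*, 130:19–60, 1996.

[10] S. Jain and A. Sharma. Team learning of computable languages. *Theory of Computing Systems*, 33:35–58, 2000.

[11] E. Kinber, C. Smith, M. Velauthapillai, and R. Wiehagen. On learning multiple concepts in parallel. In *Proceedings of the Sixth Annual Conference on Computational Learning Theory*. ACM Press, 1993.

[12] D. Osherson, M. Stob, and S. Weinstein. Aggregating inductive expertise. *Information and Control*, 70:69–95, 1986.

[13] D. Osherson, M. Stob, and S. Weinstein. *Systems that Learn*. MIT Press, 1986.

[14] L. Pitt. *A characterization of probabilistic inference*. PhD thesis, Yale University, 1984.

[15] H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.

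[16] J. Shoenfield. On degrees of unsolvability. *Annals of Mathematics*, 69:644–653, 1959.

[17] C. Smith. The power of pluralism for automatic program synthesis. *Journal of the ACM*, 29:1144–1165, 1982.
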